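# HIGH-PROBABILITY BOUNDS FROM IN-EXPECTATION BOUNDS, WITH AND WITHOUT CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chezhegov et al. (2026) derive in-expectation guarantees for Clipped-SGD from high-probability ones. We ask whether this conversion can be reversed without looking inside the method or its proof, and we show that it can. Let $\rho(v)$ be the worst expected error of a method over martingale noise of variance $v$. Under noise bounded by $\sigma$, the $L^n$ norm of the error of the same method is at most $\rho((2n-1)\sigma^2)$. This holds for every objective, nonnegative criterion and horizon, and we identify the smallest admissible variance for every noise distribution. We also prove that an in-expectation bound that is affine in the per-step variances holds exactly when the error is dominated, on every run, by the squared norm of a rotated random walk. Clipping then turns such a bound into a high-probability bound under heavy-tailed noise. As an application, we improve the best horizon-free last-iterate rate of Clipped-SGD. Under finite variance it becomes $\widetilde{\mathcal O}(K^{-1/2}+d_{\rm eff}^{-1/5}K^{-2/5})$, where $d_{\rm eff}$ is the effective dimension of the noise, and the second term is unavoidable.

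## 1 INTRODUCTION

A stochastic optimization method is usually analyzed several times. The first analysis bounds its expected error under finite variance. A second gives high-probability bounds under light tails (Harvey et al., 2019; Liu et al., 2023). A third adds gradient clipping and treats heavy tails (Gorbunov et al., 2020; Sadiev et al., 2023). The later analyses reopen the first proof and control each of its martingale terms separately.

In their study of the last iterate of Clipped-SGD, Chezhegov et al. (2026, Section 4.2) observe that one passage needs no new analysis: when updates are bounded, a high-probability guarantee implies an in-expectation guarantee. *Does an in-expectation guarantee, taken only as a statement, imply a high-probability guarantee?*

For a single noise distribution it gives only Markov's inequality. Convergence theorems, however, hold for all unbiased noise of a given variance. We show that this uniformity already forces concentration.

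**Contributions.**

- **A conversion that leaves the method unchanged.** Every in-expectation bound for finite-variance martingale noise also bounds higher moments of the error, once the variance is inflated (Theorem 1). We find the exact inflation needed. It does not depend on the method, the objective or the horizon.
- **A pathwise description of in-expectation bounds.** A bound of the form $a^2+\sum_k w_k^2\,\mathbb E\|\theta_k\|^2$, where $\theta_k$ is the noise, is equivalent to a deterministic comparison with a random walk (Theorem 2).
- **A conversion for clipped methods.** Under finite $\alpha$-th moments, clipping replaces $\sigma\|w\|_2$ in such a bound by $\mathcal O(\sigma\|w\|_\alpha\ln^{1-1/\alpha}(2/\delta))$, provided the clipping levels dominate the true gradients on successful runs (Theorem 3).
- **A sharper horizon-free rate for Clipped-SGD.** The cost of an unknown horizon, found by Peng et al. (2026), decreases polynomially with the effective dimension of the noise (Theorem 4). We match this cost with a lower bound (Theorem 5).

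## 2 NOTATION AND PROBLEM SETUP

**Notation.** The norm $\|\cdot\|$ is Euclidean and $\mathrm{clip}(x,\lambda)=\min\{1,\lambda/\|x\|\}x$. We write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$ for a random vector and $\|w\|_\alpha=(\sum_k w_k^\alpha)^{1/\alpha}$ for a sequence of weights. Unit vectors are denoted by $\mathbf e$. The $\sigma$-algebra $\mathcal F_k$ describes the past before the oracle call at step $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Problem.** A *method* chooses its query $x_k\in\mathbb R^d$ as a Borel function of the vectors $g_0,\dots,g_{k-1}$ it has received. Fix a method and an objective $f$, and write
$$g_k=\nabla f(x_k)+\theta_k .$$
A run of $K$ steps is determined by $\theta=(\theta_0,\dots,\theta_{K-1})$. A *criterion* is any Borel function $C:(\mathbb R^d)^K\to[0,\infty)$. Examples are $f(x_K)-f^*$, the average of $\|\nabla f(x_k)\|^2$, and the indicator that some iterate leaves a given set. Theorems 1–3 use no property of $f$, and $\nabla f$ may be any Borel vector field.

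**In-expectation guarantees.** An adapted noise sequence is *unbiased* if $\mathbb E_k\theta_k=0$ for all $k$. The best in-expectation guarantee at variance $v$ is
$$\rho(v)=\sup\big\{\mathbb E\,C(\theta):\ \theta\text{ unbiased},\ \ \mathbb E_k\|\theta_k\|^2\le v_k\text{ for all }k\big\}. \tag{1}$$
Usually $v_k\equiv v$ is a constant. We allow $v_k$ to be any nonnegative Borel function of $\theta_0,\dots,\theta_{k-1}$, such as $\sigma_0^2+\sigma_1^2\|\nabla f(x_k)\|^2$. Any convergence proof that uses only the conditional mean and variance of the noise bounds $\rho$.

The results on clipping use the following conditions.

**Assumption 1** (Stochastic oracle). *The oracle returns $\widehat g_k=\nabla f(x_k)+Z_k$, where $\mathbb E_kZ_k=0$ and $\mathbb E_k\|Z_k\|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$ and $\sigma>0$.*

**Assumption 2** (Directional moments). *For some $s\in(0,\sigma]$ and every unit vector $\mathbf e$, we have $\mathbb E_k|\langle\mathbf e,Z_k\rangle|^\alpha\le s^\alpha$.*

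Assumption 2 is taken from Liu (2025) and always holds with $s=\sigma$. The *effective dimension* is $d_{\rm eff}=\sigma^2/s^2$.

**Assumption 3** (Convexity and smoothness). *The function $f$ is convex and $L$-smooth, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$.*

The *clipped version* of a method receives $g_k=\mathrm{clip}(\widehat g_k,\lambda_k)$. Clipped-SGD is the clipped version of $x_{k+1}=x_k-\gamma_kg_k$.

## 3 RELATED WORKS

**High-probability bounds for particular methods.** Light-tailed analyses include Harvey et al. (2019), Liu et al. (2023), Liu & Zhou (2024) and Madden et al. (2024). A recurring idea, prominent in Harvey et al., is to bound the variance of the martingale term by the quantity being estimated. Theorem 2 shows that such self-bounding follows from the in-expectation statement itself.

For the last iterate of Clipped-SGD, Chezhegov et al. (2026) obtain the horizon-free exponent $2(\alpha-1)/(3\alpha)$ and conjecture that a better schedule reaches the optimal rate. With a known horizon, Liu (2026b) and Jiang et al. (2026) attain the optimal exponent $(\alpha-1)/\alpha$. Without one, Peng et al. (2026) show that the best time-uniform exponent is $2(\alpha-1)/(3\alpha-1)$. The effective dimension appears in Das et al. (2024) and Liu (2025; 2026b). The last of these leaves the unknown-horizon case open.

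**General reductions.** Davis et al. (2021) boost confidence in strongly convex problems by calling a base method many times. Attia & Koren (2024) extend high-probability analyses from bounded to light-tailed noise. Neither derives a tail bound for a single run from an in-expectation guarantee.

**Martingale inequalities.** The closest precedent we know is Rakhlin & Sridharan (2017). They amplify in-expectation bounds for suprema of martingales into tail bounds by passing through deterministic regret inequalities. Our criteria are arbitrary nonnegative functions of the run.

The duality between martingale inequalities and pathwise inequalities is known (Acciaio et al., 2013; Beiglböck & Nutz, 2014), and the proof of Theorem 2 starts from the concave envelopes of the latter paper. Its rotation step is in the spirit of Kallenberg & Sztencel (1991). Theorem 1 uses change of measure, as in Marton (1986), and the one-step reduction familiar from hypercontractivity (Kwapień & Szulga, 1991). To our knowledge, the comparisons stated in Theorems 1 and 2 are new.

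## 4 MAIN RESULTS

For a random vector $Z$ and $n\ge1$, define
$$V_n(Z)=\sup_{u\in\mathbb R^d}\big\{\|u+Z\|_{L^{2n}}^2-\|u\|^2\big\}.$$
For centered $Z$, the quantity $V_1(Z)$ is the variance.

**Theorem 1.** *Let $n\ge1$, and suppose that for each $k$ the conditional law of $\theta_k$ given $\mathcal F_k$ satisfies $V_n\le v_k$ almost surely. Then every criterion satisfies*
$$\|C(\theta)\|_{L^n}\le\rho(v). \tag{2}$$
*The condition is exact: if $V_n(\theta_0)>v_0$, then (2) fails for the last iterate of SGD on $\frac12\|x\|^2$, with $K=1$ and a suitable starting point.*

Thus, if (2) holds for one step of SGD on a quadratic, it holds for every method, problem and horizon. The next statement evaluates $V_n$ up to absolute constants.

**Proposition 1.** *Let $Z\in L^{2n}$ be centered. Then $V_n(Z)\le(2n-1)\|Z\|_{L^{2n}}^2$. If $n$ is an integer, then*
$$\max\Big\{\|Z\|_{L^{2n}}^2,\ \frac{\omega_n}{e}\Big\}\le V_n(Z)\le\|Z\|_{L^{2n}}^2+30\,\omega_n,\qquad \omega_n:=\max_{1\le i\le n}\ \sup_{\mathbf e}\ \frac ni\,\|\langle\mathbf e,Z\rangle\|_{L^{2i}}^2 .$$

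The first inequality is known (Rio, 2009; Ricard & Xu, 2016). The expression $\omega_n$ parallels the moment formula of Latała (1997).

**Corollary 1.** *Let $\theta$ be unbiased, let $\delta\in(0,1)$, and put $n=\lceil\ln(1/\delta)\rceil$. With probability at least $1-\delta$,*
$$C(\theta)\le e\,\rho(v),$$
*where $v$ can be chosen as follows.*

| Conditional law of $\theta_k$ | $v$ |
|---|---|
| Bounded: $\lVert\theta_k\rVert\le\sigma$ | $(2n-1)\sigma^2$ |
| Sub-Gaussian ($\nu=\frac12$) or sub-Weibull ($\nu>\frac12$): $\lVert\theta_k\rVert_{L^p}\le\sigma p^\nu$ for all $p\ge2$ | $31\sigma^2(2n)^{2\nu}$ |
| Gaussian with covariance $\Sigma$ | $\mathcal O(\operatorname{tr}\Sigma+n\lVert\Sigma\rVert_{\rm op})$ |

*If only $\mathbb E_k\|\theta_k\|^p\le\sigma^p$ is known, for some $p\ge2$, then $C(\theta)\le\delta^{-2/p}\rho((p-1)\sigma^2)$ with the same probability.*

*Proof.* Combine (2) with Markov's inequality for $C^n$, taking $n=p/2$ for the last claim. The values of $v$ follow from Proposition 1. In the Gaussian case we use the standard bounds $\|Z\|_{L^{2n}}^2=\mathcal O(\operatorname{tr}\Sigma+n\|\Sigma\|_{\rm op})$ and $\|\langle\mathbf e,Z\rangle\|_{L^{2i}}^2\le2i\|\Sigma\|_{\rm op}$. $\square$

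**Remark 1.** No factor $\ln K$ is lost, and the method need not know $\delta$. For example, under Assumption 3, SGD with $\gamma_k=\gamma(K-k)/K$ and $\gamma\le1/L$ has last-iterate guarantee $\rho(v)\le4R^2/(\gamma K)+4\gamma v$ (Lemma 3; the rate is due to Liu & Zhou, 2024). For Gaussian noise, Corollary 1 and a choice of $\gamma$ give
$$f(x_K)-f^*=\mathcal O\left(\frac{LR^2}{K}+R\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\ln(1/\delta)}{K}}\right).$$
The separate sub-Gaussian analysis of Liu & Zhou has $\operatorname{tr}\Sigma\cdot\ln(1/\delta)$ under the root.

Many in-expectation proofs also record how much each step contributes to the error. Such bounds have an exact deterministic description.

**Theorem 2.** *Let $C$ be a criterion, $a\ge0$ and $w_0,\dots,w_{K-1}>0$. The following are equivalent.*

*(i) Every square-integrable unbiased noise sequence satisfies*
$$\mathbb E\,C(\theta)\le a^2+\sum_{k=0}^{K-1}w_k^2\,\mathbb E\|\theta_k\|^2. \tag{3}$$

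*(ii) There are a unit vector $\mathbf e\in\mathbb R^{d+1}$ and linear isometries $U_k:\mathbb R^d\to\mathbb R^{d+1}$, each a universally measurable function of $\theta_0,\dots,\theta_{k-1}$, such that every $\theta\in(\mathbb R^d)^K$ satisfies*
$$\sqrt{C(\theta)}\le\Big\|a\mathbf e+\sum_{k=0}^{K-1}w_kU_k\theta_k\Big\|. \tag{4}$$

Since (4) holds on every run, it also applies to biased noise, including the noise created by clipping.

**Theorem 3.** *Suppose that a method and a criterion satisfy (3), and that Assumption 1 holds. For $\delta\in(0,1)$, choose*
$$\ell=\ln\frac2\delta,\qquad\Lambda\ge\sigma\|w\|_\alpha\,\ell^{1-1/\alpha},\qquad\lambda_k=\frac{\Lambda}{w_k\ell}.$$
*Assume that every run with $\sqrt{C(\theta)}\le a+12\Lambda$ has $\|\nabla f(x_k)\|\le\lambda_k/2$ for all $k<K$. Then the clipped version of the method satisfies*
$$\sqrt{C}\le a+12\Lambda$$
*with probability at least $1-\delta$.*

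For a $G$-Lipschitz objective, the gradient condition holds once $\Lambda\ge2G\ell\max_kw_k$. Section 4.2 treats a problem with unbounded gradients.

For mean estimation, $C=\|K^{-1}\sum_k\theta_k\|^2$ and $w_k=1/K$. The smallest allowed $\Lambda$ is then $\sigma(\ell/K)^{1-1/\alpha}$, which matches the lower bound of Devroye et al. (2016). The power of $\ell$ therefore cannot be improved in general.

**Remark 2.** Without clipping, (4) and the standard inequality $\|x+y\|^\alpha\le\|x\|^\alpha+\alpha\|x\|^{\alpha-2}\langle x,y\rangle+2\|y\|^\alpha$ give $\mathbb E\,C^{\alpha/2}\le a^\alpha+2\sigma^\alpha\|w\|_\alpha^\alpha$ under Assumption 1. Liu (2026a) proves bounds on this moment for particular methods.

### 4.1 PROOF SKETCH AND TECHNICAL NOVELTIES

**Making bad runs typical.** To prove Theorem 1, we reweight the noise at each step toward outcomes that lead to a large error. The reweighted law is biased, and its mass is below one. We place the missing mass on a single outlier that restores the zero mean. The condition $V_n\le v_k$ keeps the resulting variance below $v_k$. A large $n$-th moment under the original noise thus produces a large expectation under some noise allowed in (1).

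**Nonnegativity bounds the martingale term.** Duality turns (3) into a potential satisfying
$$B_{k+1}\le B_k+2w_k\langle H_k,\theta_k\rangle+w_k^2\|\theta_k\|^2,$$
with no explicit information about $H_k$. The potential is nonnegative, and the inequality holds for every value of $\theta_k$. Substituting $\theta_k=-H_k/w_k$ gives $\|H_k\|^2\le B_k$. This is what allows us to compare $B_k$ with a squared norm.

### 4.2 FROM IN-EXPECTATION TO HORIZON-FREE CONVERGENCE OF CLIPPED-SGD

For the last iterate of SGD, the weights in (3) depend on $K$. With a slowly varying step size, they are largest in the final steps. A horizon-free method cannot lower its clipping level for those steps only, and the resulting bias is the price of not knowing $K$. In (4), this bias is controlled through the directional moment $s$, which can be much smaller than $\sigma$.

Put $q=\alpha/(\alpha-1)$. For $j\ge1$, define
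$$\psi_j=\left(\frac{d_{\rm eff}\,LR^2(sR)^{2q}}{j^2}\right)^{\frac1{2q+1}},\qquad r_j=\frac{LR^2}{j}+\frac{\sigma R}{\sqrt j}+sR\Big(\frac{d_{\rm eff}}{j}\Big)^{1/q}+\psi_j .$$

**Theorem 4.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put $\ell_j=\ln(4j^2/\delta)$. Run Clipped-SGD with*
$$\gamma_{j-1}=\frac{R^2}{400\,\ell_j^2\,j\,r_j},\qquad\lambda_{j-1}=400\,\ell_j^2\max\Big\{\sqrt{Lr_j},\ \sigma,\ \sigma\Big(\frac{sR}{r_j}\Big)^{q-1}\Big\},\qquad j\ge1 .$$
*With probability at least $1-\delta$, simultaneously for all $K\ge1$,*
$$f(x_K)-f^*\le10^4\,\ell_K^4\,r_K .$$

Up to logarithms, the third term of $r_K$ is the leading term of the known-horizon bound of Liu (2026b). The term $\psi_K$ is the cost of an unknown horizon. Its dependence on every parameter is necessary.

**Theorem 5.** *Fix $L,R,\sigma,s,\alpha$ with $d_{\rm eff}$ an integer. Consider any rule $x_{k+1}=x_k-h_k\widehat g_k$ with $x_0=0$, where the scalar $h_k\ge0$ may depend on the past and on $\widehat g_k$. Suppose that positive numbers $b_1,b_2,\dots$ satisfy*
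$$\mathbb P\{f(x_K)-f^*\le b_K\text{ for all }K\ge1\}\ge\tfrac12$$
*on every instance of Assumptions 1–3 in dimension $d_{\rm eff}+2$. Then $\limsup_{K\to\infty}b_K/\psi_K\ge1/26$.*

Table 1: High-probability last-iterate rates of Clipped-SGD on smooth convex problems, for $\alpha=2$ and $L=R=\sigma=1$, with logarithms omitted.

| Reference | Horizon | Rate |
|---|---|---|
| Liu (2026b); Jiang et al. (2026) | Known | $K^{-1/2}$ |
| Chezhegov et al. (2026) | Unknown | $K^{-1/3}$ |
| Peng et al. (2026) | Unknown | $K^{-2/5}$ |
| **This work** | Unknown | $K^{-1/2}+d_{\rm eff}^{-1/5}K^{-2/5}$ |

**Remark 3.** For $\alpha=2$, we have $\psi_K\le\sigma R/\sqrt K$ exactly when $K\le(d_{\rm eff}\,\sigma/(LR))^2$. The conjecture of Chezhegov et al. (2026) fails asymptotically for horizon-free schedules (Peng et al., 2026). Theorem 4 shows that, up to logarithms, it holds down to accuracy $LR^2/d_{\rm eff}$. Two of the three experiments behind the conjecture use noise with i.i.d. coordinates in dimension $100$, for which $d_{\rm eff}=100$.

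## 5 CONCLUSION

An in-expectation guarantee that covers all finite-variance martingale noise also controls the tail of the error. Under light tails, it suffices to evaluate the guarantee at a larger variance. Under heavy tails, its per-step weights prescribe the clipping levels.

**Limitations and future work.** The guarantee must cover history-dependent noise. For example, $C=\mathbf 1\{\theta_0<\theta_1\}$ has expectation at most $1/2$ under all i.i.d. scalar noise, yet $\|C\|_{L^n}=2^{-1/n}$ under uniform noise. The conversions do not amplify confidence over a method's own random choices. Theorem 3 need not give the best rate for a particular problem class.

The schedule in Theorem 4 uses $\delta$, unlike that of Peng et al. (2026), and its logarithmic factors are not optimized. Theorem 5 is asymptotic in $K$ and concerns only the term $\psi_K$. An analogue of Theorem 2 for guarantees stated with $\alpha$-th moments is a natural next question.

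# A APPENDIX

## A.1 TECHNICAL DETAILS

We rely on two known results.

**Lemma 1** (Sadiev et al., 2023, Lemma 5.1). *Let $\mathbb EX=x$, $\mathbb E\|X-x\|^\alpha\le\sigma^\alpha$ and $\|x\|\le\lambda/2$. Then $\widehat X=\mathrm{clip}(X,\lambda)$ satisfies*
$$\|\widehat X-\mathbb E\widehat X\|\le2\lambda,\qquad\|\mathbb E\widehat X-x\|\le2^\alpha\sigma^\alpha\lambda^{1-\alpha},\qquad\mathbb E\|\widehat X-\mathbb E\widehat X\|^2\le18\sigma^\alpha\lambda^{2-\alpha}.$$

**Lemma 2** (Bernstein form of Pinelis, 1994, Theorem 3.4). *Let $D_k$ be martingale differences in a Euclidean space with $\|D_k\|\le c$ and $\sum_k\mathbb E_k\|D_k\|^2\le G$ almost surely. For $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$\Big\|\sum_kD_k\Big\|\le\sqrt{2G\ell}+\tfrac23c\ell .$$

# B MISSING PROOFS

We begin with an in-expectation bound for SGD. We then prove the general theorems and finish with the results on Clipped-SGD.

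## B.1 DESCENT LEMMA

The next lemma restates the argument of Zamani & Glineur (2023) and Liu & Zhou (2024) through Moreau envelopes, and allows a damping factor.

**Lemma 3.** *Let Assumption 3 hold and let $0<\gamma_k\le1/L$. Consider*
$$x_{k+1}=x_k-\gamma_k\big((1-c_k)\nabla f(x_k)+\theta_k\big), \tag{5}$$
*where $c_k\in[0,\frac12]$ is a Borel function of $x_0,\dots,x_k$. Put $\tau_k=\frac1L+\frac12\sum_{i=k}^{K-1}\gamma_i$. Then $C=f(x_K)-f^*$ satisfies (3) with*
$$a^2=R^2/\tau_0,\qquad w_k^2=\gamma_k^2/\tau_{k+1}.$$

*Proof.* Let $M_\tau(x)=\min_z\{f(z)-f^*+\|x-z\|^2/(2\tau)\}$, which is nonincreasing in $\tau$. For $0<h\le1/L$ and $x^+=x-h\nabla f(x)$, smoothness and convexity give, for every $z$,
$$f(x^+)-f(z)\le\frac{\|x-z\|^2-\|x^+-z\|^2}{2h}.$$
Let $z$ attain $M_{\tau+h}(x)$ and put $z^+=(\tau z+hx^+)/(\tau+h)$. Then
$$f(z^+)\le f(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2(\tau+h)},\qquad\frac{\|x^+-z^+\|^2}{2\tau}\le\frac{\|x^+-z\|^2}{2(\tau+h)}.$$
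Adding these shows that $M_\tau(x^+)\le M_{\tau+h}(x)$.

Take $x=x_k$, $\tau=\tau_{k+1}$ and $h=(1-c_k)\gamma_k\ge\gamma_k/2$, so that $x_{k+1}=x^+-\gamma_k\theta_k$. Using the minimizer for $x^+$ as a candidate for $x_{k+1}$, we get
$$\mathbb E_kM_{\tau_{k+1}}(x_{k+1})\le M_{\tau_k}(x_k)+\frac{\gamma_k^2}{2\tau_{k+1}}\mathbb E_k\|\theta_k\|^2 .$$
At the start, $M_{\tau_0}(x_0)\le R^2/(2\tau_0)$. At the end, smoothness and $\|\nabla f(z)\|^2\le2L(f(z)-f^*)$ give $f(x)-f^*\le2(f(z)-f^*)+L\|x-z\|^2$ for all $x,z$. Hence $f(x_K)-f^*\le2M_{1/L}(x_K)$, and summing over $k$ proves the claim. $\square$

For the schedule in Remark 1, we have $\tau_0\ge\gamma K/4$ and $\tau_{k+1}\ge\frac12\sum_{i\ge k}\gamma_i\ge\gamma(K-k)^2/(4K)$. Hence $a^2\le4R^2/(\gamma K)$ and $w_k^2\le4\gamma/K$.

## B.2 PROOF OF THEOREM 1

For $n=1$, the hypothesis says that $\theta$ is admissible in (1). Let $n>1$.

**Reductions.** By monotone convergence, we may assume that $C$ is bounded. Replacing $C$ by $C+\varepsilon$ raises $\rho$ by $\varepsilon$, so we may also assume that $C$ is bounded away from zero.

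Write $h=(\theta_0,\dots,\theta_{k-1})$, and let $P_k(h,dy)$ be a Borel version of the law of $\theta_k$ given $h$. By the tower property, for almost every $h$ and all rational $u$,
$$\int\|u+y\|^{2n}P_k(h,dy)\le(\|u\|^2+v_k(h))^n. \tag{6}$$
By continuity, this extends to all $u$. On the exceptional null set, redefine $P_k(h,\cdot)$ as the point mass at zero. Then (6) holds everywhere.

**Reweighting.** Define $W_K=C$ and
$$W_k(h)=\Big(\int W_{k+1}(h,y)^nP_k(h,dy)\Big)^{1/n},\qquad\varphi(h,y)=\Big(\frac{W_{k+1}(h,y)}{W_k(h)}\Big)^{n-1}.$$
Then $W_0=\|C(\theta)\|_{L^n}$. For fixed $k$ and $h$,
$$\int\varphi^{n/(n-1)}dP_k=1,\qquad\int W_{k+1}\,\varphi\,dP_k=W_k. \tag{7}$$
Set
$$\pi=1-\int\varphi\,dP_k,\qquad m=\int y\,\varphi\,dP_k,\qquad S=\int\|y\|^2\varphi\,dP_k .$$
Hölder's inequality and (7) give $\pi\ge0$. Together with (6), they also give $\int\|u+y\|^2\varphi\,dP_k\le\|u\|^2+v_k$. Expanding the square,
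$$S+2\langle u,m\rangle-\pi\|u\|^2\le v_k\qquad\text{for all }u. \tag{8}$$

**Restoring the mean.** If $\pi=0$, then (8) forces $m=0$ and $S\le v_k$, and we put $z=0$. If $\pi>0$, we put $z=-m/\pi$, and (8) with $u=m/\pi$ gives $S+\pi\|z\|^2\le v_k$. In both cases, let $Q_k(h,\cdot)$ be the measure $\varphi\,P_k$ plus an atom of mass $\pi$ at $z$. This is a Borel probability kernel with mean zero and second moment at most $v_k(h)$.

Since $W_{k+1}\ge0$, (7) gives $\int W_{k+1}\,dQ_k\ge W_k$. The noise $\theta'$ generated by $Q_0,\dots,Q_{K-1}$ is admissible in (1). Therefore $\rho(v)\ge\mathbb E\,C(\theta')\ge W_0$, which is (2).

**Exactness.** Suppose that $\|u+\theta_0\|_{L^{2n}}^2>\|u\|^2+v_0$. One SGD step of size $1/2$ on $f=\frac12\|x\|^2$ from $x_0=-u$ gives $C=f(x_1)=\frac18\|u+\theta_0\|^2$. Here $\rho(v)=\frac18(\|u\|^2+v_0)<\|C\|_{L^n}$. $\square$

## B.3 PROOF OF PROPOSITION 1

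**First bound.** Let $p=2n$ and $u\neq0$; the case $u=0$ is immediate. The function $F(t)=\mathbb E\|u+tZ\|^p$ satisfies $F\ge\|u\|^p>0$ and $F'(0)=0$. By Hölder's inequality,
$$F''\le p(p-1)\,\mathbb E\big[\|u+tZ\|^{p-2}\|Z\|^2\big]\le p(p-1)F^{1-2/p}\|Z\|_{L^p}^2 .$$
Hence $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Z\|_{L^p}^2$. Integrating twice over $[0,1]$ gives the claim.

**Upper bound.** Write $u=b\mathbf e$ with $b\ge0$, and put $Y=\langle\mathbf e,Z\rangle$. Since $\|u+Z\|^2\le(b+Y)^2+\|Z\|^2$, Minkowski's inequality gives
$$\|u+Z\|_{L^{2n}}^2\le\|b+Y\|_{L^{2n}}^2+\|Z\|_{L^{2n}}^2.$$
Let $Y'$ be an independent copy of $Y$. For $1\le i\le n$ we have $\binom{2n}{2i}\le(en/i)^{2i}\le\binom ni(e^2n/i)^i$. By Jensen's inequality and the symmetry of $Y-Y'$,
$$\mathbb E(b+Y)^{2n}\le\mathbb E(b+Y-Y')^{2n}\le\sum_{i=0}^n\binom{2n}{2i}b^{2n-2i}4^i\,\mathbb EY^{2i}\le(b^2+4e^2\omega_n)^n .$$
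Finally, $4e^2<30$.

**Lower bound.** Let $V=V_n(Z)$. Taking $u=0$ gives $V\ge\|Z\|_{L^{2n}}^2$, so we may assume $V>0$. Averaging over $u=\pm b\mathbf e$ and keeping one term of the binomial expansion gives
$$(b^2+V)^n\ge\binom{2n}{2i}b^{2n-2i}\,\mathbb EY^{2i}\ge(n/i)^{2i}b^{2n-2i}\,\mathbb EY^{2i}.$$
For $b^2=nV/i$, the left side is at most $e^ib^{2n}$. Rearranging gives $eV\ge\frac ni\|Y\|_{L^{2i}}^2$. $\square$

## B.4 PROOF OF THEOREM 2

A universally measurable function agrees almost surely with a Borel function. For unbiased noise, the vectors $w_kU_k\theta_k$ are therefore martingale differences, and (ii) implies (i) by orthogonality. Assume (i).

**The potential.** Put $B_K=C$. For $h\in(\mathbb R^d)^k$, define backward in $k$
$$G_k(h,y)=\sup\sum_ip_i\big[B_{k+1}(h,y_i)-w_k^2\|y_i\|^2\big],\qquad B_k(h)=G_k(h,0),$$
where the supremum runs over finite convex combinations $\sum_ip_iy_i=y$. The function $G_k(h,\cdot)$ is concave, and
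$$G_k(h,y)\ge B_{k+1}(h,y)-w_k^2\|y\|^2. \tag{9}$$
Taking $y=0$ shows by induction that $B_k\ge0$.

Choosing nearly optimal combinations at finitely many nodes shows that $B_0$ is the supremum of $\mathbb E[C-\sum_kw_k^2\|\theta_k\|^2]$ over finitely supported unbiased noise. Thus $B_0\le a^2$ by (i). If $B_k(h)$ is finite, concavity and (9) give
$$G_k(h,y)\le2B_k(h)-G_k(h,-y)\le2B_k(h)+w_k^2\|y\|^2,$$
and so $B_{k+1}(h,y)$ is finite too. Hence all these functions are finite.

Let $2w_kH_k(h)$ be a supergradient of $G_k(h,\cdot)$ at zero. By (9), for every $y$,
$$0\le B_{k+1}(h,y)\le B_k(h)+2w_k\langle H_k(h),y\rangle+w_k^2\|y\|^2. \tag{10}$$
The choice $y=-H_k(h)/w_k$ gives $\|H_k(h)\|^2\le B_k(h)$.

**Measurability.** By backward induction, $B_k$ and each $G_k(\cdot,y)$ are upper semianalytic, and hence universally measurable (Bertsekas & Shreve, 1978, Lemma 7.30 and Proposition 7.47). Let $\partial(h,y)$ be the directional derivative of $G_k(h,\cdot)$ at zero in direction $y$. It is universally measurable in $h$ and Lipschitz in $y$. Wherever its gradient in $y$ exists, that gradient is a supergradient of $G_k(h,\cdot)$ at zero. For a standard Gaussian vector $N$, integration by parts gives $\mathbb E[\partial(h,N)N]=\mathbb E[\nabla_y\partial(h,N)]$. This is a universally measurable choice of supergradient, and we take it as $2w_kH_k(h)$.

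**The walk.** Start from $S_0=a\mathbf e$, so that $\|S_0\|^2\ge B_0$. Suppose that $\|S_k\|^2\ge B_k$. The vector
$$T_k=\Big(H_k,\ \sqrt{\|S_k\|^2-\|H_k\|^2}\Big)\in\mathbb R^{d+1}$$
has the same norm as $S_k$. Let $O_k$ be the reflection exchanging $T_k$ and $S_k$, or the identity if they coincide. Put $U_ky=O_k(y,0)$, so that $\langle S_k,U_ky\rangle=\langle H_k,y\rangle$. For $S_{k+1}=S_k+w_kU_k\theta_k$, inequality (10) gives
$$\|S_{k+1}\|^2=\|S_k\|^2+2w_k\langle H_k,\theta_k\rangle+w_k^2\|\theta_k\|^2\ge B_{k+1}.$$
At $k+1=K$, this is (4). $\square$

## B.5 PROOF OF THEOREM 3

**Lemma 4.** *Let (3) hold. Let $\theta$ be adapted, with deterministic bounds*
$$\|\mathbb E_k\theta_k\|\le\beta_k,\qquad\mathbb E_k\|\theta_k-\mathbb E_k\theta_k\|^2\le v_k,\qquad\|\theta_k-\mathbb E_k\theta_k\|\le2\lambda_k.$$
*For $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$\sqrt{C(\theta)}\le a+\underbrace{\sum_kw_k\beta_k}_{①}+\underbrace{\Big(2\ell\sum_kw_k^2v_k\Big)^{1/2}}_{②}+\underbrace{\tfrac43\ell\max_kw_k\lambda_k}_{③}.$$

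*Proof.* In (4), split $\theta_k$ into its conditional mean and the remainder. Bound the means by the triangle inequality, and apply Lemma 2 to $D_k=w_kU_k(\theta_k-\mathbb E_k\theta_k)$. $\square$

Let $\theta$ be the noise of the clipped run, and define the stopped noise
$$\widetilde\theta_k=\theta_k\,\mathbf 1\{\|\nabla f(x_i)\|\le\lambda_i/2\text{ for all }i\le k\}. \tag{11}$$
By Lemma 1, it satisfies the conditions of Lemma 4 with $\beta_k=4\sigma^\alpha\lambda_k^{1-\alpha}$ and $v_k=18\sigma^\alpha\lambda_k^{2-\alpha}$. Since $\sigma^\alpha\|w\|_\alpha^\alpha\ell^{\alpha-1}\le\Lambda^\alpha$, we have
$$①\le4\Lambda,\qquad②\le6\Lambda,\qquad③=\tfrac43\Lambda .$$
Thus $C(\widetilde\theta)^{1/2}\le a+12\Lambda$ with probability at least $1-\delta$.

On this event, the run driven by $\widetilde\theta$ satisfies all the gradient bounds, by hypothesis. If the actual run violated one, the two runs would agree up to and including the first violating query, which is a contradiction. Hence $\widetilde\theta=\theta$ on this event. $\square$

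## B.6 PROOF OF THEOREM 4

Write $\gamma_{j-1}=\eta_j/m_j$ and $\lambda_{j-1}=m_j\mu_j$. Here $m_j=400\ell_j^2\ge400$, $\eta_j=R^2/(jr_j)$, and $\mu_j$ is the maximum in the statement. The sequence $jr_j$ is nondecreasing and at least $LR^2$. Hence $\eta_j\le1/L$, the step sizes are nonincreasing, and $r_j\le2r_{j+1}$.

**Parameter inequalities.** We claim that
$$L\eta_j^2\mu_j^2\le r_j,\qquad\eta_j\sigma^\alpha\mu_j^{2-\alpha}\le r_j,\qquad\eta_j\mu_j\le R. \tag{12}$$
If $\mu_j$ equals $\sqrt{Lr_j}$ or $\sigma$, the first two terms of $r_j$ give $\eta_j\mu_j^2\le r_j$. All three claims then follow from $L\eta_j\le1$, $\sigma\le\mu_j$ and $\eta_jr_j\le R^2$. If $\mu_j=\sigma(sR/r_j)^{q-1}$, the claims are equivalent, in order, to
$$r_j\ge\psi_j,\qquad r_j^q\ge d_{\rm eff}(sR)^q/j,\qquad r_j^q\ge\sqrt{d_{\rm eff}}\,(sR)^q/j .$$
These hold by the definition of $r_j$.

**The clipped noise.** In this proof, $\mathbb E_k$ conditions on $x_0,\dots,x_k$ only. Assumptions 1 and 2 persist by the tower property. Write $g_k=(1-\chi_k)\widehat g_k$ with $\chi_k\in[0,1]$, and set
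$$c_k=\min\{\tfrac12,\mathbb E_k\chi_k\},\qquad\theta_k=g_k-(1-c_k)\nabla f(x_k).$$
The iterates obey (5), and $\theta_k$ is a function of $x_0,\dots,x_{k+1}$.

Suppose that $\|\nabla f(x_k)\|\le\lambda_k/2$. Then $\chi_k\le\mathbf 1\{\|Z_k\|>\lambda_k/2\}$, and this event has conditional probability at most $(2\sigma/\lambda_k)^\alpha\le\frac12$. So $c_k=\mathbb E_k\chi_k$ and $\mathbb E_k\theta_k=-\mathbb E_k[\chi_kZ_k]$. Applying Hölder's inequality in each direction, as in Liu (2025), gives
$$\|\mathbb E_k\theta_k\|\le s(2\sigma/\lambda_k)^{\alpha-1}\le s(\sigma/\mu_{k+1})^{\alpha-1}\le r_{k+1}/R .$$
Together with Lemma 1, this shows that the stopped noise (11) satisfies the conditions of Lemma 4 with $\beta_k=r_{k+1}/R$ and $v_k=18\sigma^\alpha\lambda_k^{2-\alpha}$.

**The weights.** Fix $K$, and let $C_K$ be the criterion $f(x_K)-f^*$ for recursion (5). Put $\Delta=m_Kr_K$ and $\kappa_j=K/(K-j+1)$. For $0\le j\le K$, we have $\tau_j\ge\frac12(K-j+1)\gamma_{K-1}$, where $\gamma_{K-1}=R^2/(K\Delta)$. The constants of Lemma 3 therefore satisfy
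$$a^2\le2\Delta,\qquad w_{j-1}^2\le\frac{\eta_j^2}{m_j^2}\min\Big\{L,\frac{2\kappa_j\Delta}{R^2}\Big\}\quad(1\le j\le K).$$
We also have $\kappa_j\ge1$ for $j\ge1$, and $\sum_{j=1}^K\kappa_j/j\le2(1+\ln K)\le2\ell_K$. We apply Lemma 4 with $\ell=\ell_K$.

**Bound for ①.** Since $\eta_jr_j=R^2/j$,
$$①\le\sqrt{2\Delta}\sum_{j=1}^K\frac{\sqrt{\kappa_j}}{jm_j}\le0.01\,\ell_K\sqrt\Delta .$$

**Bound for ②.** By (12) and $m_j^{2-\alpha}\le m_j$,
$$\sum_kw_k^2v_k\le36\Delta\sum_{j=1}^K\frac{\kappa_j}{jm_j}\le0.18\,\ell_K\Delta,\qquad\text{so}\qquad②\le0.6\,\ell_K\sqrt\Delta .$$

**Bound for ③.** If $j\le K/2$, then $\kappa_j\le2$, and $\eta_j\mu_j\le R$ gives $w_{j-1}\lambda_{j-1}\le2\sqrt\Delta$. If $j>K/2$, then
$$w_{j-1}\lambda_{j-1}\le\sqrt L\,\eta_j\mu_j\le\sqrt{r_j}\le\sqrt{2r_K}\le2\sqrt\Delta .$$
Hence $③\le\frac83\ell_K\sqrt\Delta$.

**Final bound.** Adding the terms and using $\ell_K\ge1$, we obtain
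$$C_K(\widetilde\theta)^{1/2}\le5\ell_K\sqrt\Delta=100\,\ell_K^2\sqrt{r_K} \tag{13}$$
with probability at least $1-\delta/(2K^2)$. By a union bound, (13) holds for all $K$ with probability at least $1-\delta$.

On this event, the noise is never stopped. Indeed, $\|\nabla f(x_0)\|\le LR\le\lambda_0/2$. If the gradient bounds hold at $x_0,\dots,x_{K-1}$, then (13) applies to the actual iterate $x_K$, and
$$\|\nabla f(x_K)\|\le100\,\ell_K^2\sqrt{2Lr_K}\le200\,\ell_{K+1}^2\sqrt{Lr_{K+1}}\le\lambda_K/2 .$$
By induction, $\widetilde\theta=\theta$. Squaring (13) proves the theorem. $\square$

## B.7 PROOF OF THEOREM 5

We adapt the progress-budget argument of Peng et al. (2026). In our instance, each step toward the minimizer forces a sideways step that is $\sqrt{d_{\rm eff}}$ times longer.

**The instance.** Fix $K$ with $b_K\le\min\{LR^2/10,\ sR/15\}$. Put
$$\beta=5b_K/R,\qquad\pi=(3\beta/s)^q\le1,\qquad A=\beta/\pi .$$
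For $x=(t,y)\in\mathbb R\times\mathbb R^{d_{\rm eff}+1}$, let
$$f(t,y)=\phi(t)+\tfrac L2\|y\|^2,\qquad\phi(R)=0,\qquad\phi'(t)=\max\{-\beta,\ L(t-R)\}.$$
This function satisfies Assumption 3 with $f^*=0$. Since $\beta\le LR/2$, every $t\le R/2$ has $\phi'(t)=-\beta$ and $\phi(t)\ge\beta R/4>b_K$.

At each call, draw a fresh $I\sim\mathrm{Bernoulli}(\pi)$. Independently, draw $\zeta$ uniformly from the unit sphere of $y^\perp$, using a fixed hyperplane if $y=0$. The noise is
$$Z=\big(\beta-AI,\ \sqrt{d_{\rm eff}}\,AI\zeta\big).$$
It is centered. We have $\|AI\|_{L^\alpha}=s/3$, $\beta\le s/3$ and $\|\langle\mathbf e,\zeta\rangle\|_{L^2}\le d_{\rm eff}^{-1/2}$. Hence $\|\langle\mathbf e,Z\rangle\|_{L^\alpha}\le s$ and $\|Z\|_{L^\alpha}\le(2+\sqrt{d_{\rm eff}})s/3\le\sigma$. Assumptions 1 and 2 therefore hold.

**The budget.** While $t_k\le R/2$, orthogonality of $\zeta_k$ and $y_k$ gives
$$t_{k+1}-t_k=h_kAI_k\le I_k\|y_{k+1}-y_k\|/\sqrt{d_{\rm eff}} .$$
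On the success event, $t_K>R/2$ and $\|y_k\|\le\sqrt{2b_k/L}$ for all $k$, where $b_0:=0$. Summing up to the first crossing of $R/2$ shows that, with probability at least $1/2$,
$$\frac R2\le\sqrt{\frac{2}{Ld_{\rm eff}}}\ \sum_{k=0}^{K-1}I_k\big(\sqrt{b_k}+\sqrt{b_{k+1}}\big).$$
The right side thus has expectation at least $R/4$. This gives
$$\Big(\frac{15b_K}{sR}\Big)^q\sum_{k=1}^K\sqrt{b_k}\ge\frac{\sqrt{d_{\rm eff}LR^2}}{12}. \tag{14}$$

**Final bound.** Suppose that $b_k\le\kappa\psi_k$ for all large $k$. Then (14) applies to all large $K$. Since $2q+1\ge5$, we have
$$\sum_{k=1}^K\sqrt{b_k}\le\mathcal O(1)+\tfrac54K\sqrt{\kappa\psi_K}.$$
Also, $K\psi_K^{q+1/2}=(sR)^q\sqrt{d_{\rm eff}LR^2}$. Letting $K\to\infty$ in (14) gives $15^{q+1}\kappa^{q+1/2}\ge1$. Since $q\ge2$, this implies $\kappa\ge15^{-6/5}>1/26$. $\square$
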